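# THE CRITICAL CONDITION NUMBER FOR THE COMPOSITE NEWTON-RAPHSON GRADIENT METHOD IN MANY UNKNOWNS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Hart and Motzkin [8] proved that their composite gradient method converges from every starting point for linear equations. For nonlinear equations, they proved convergence from starting points near a solution at which the Jacobian has full rank. This article asks how far the second result can be made global.

We consider $n$ real equations $f_j(x)=0$ in $n$ unknowns, under favorable hypotheses: $\|f(x)\|\to\infty$ as $\|x\|\to\infty$, and the Jacobian is nonsingular at every point, with condition number at most $K$. There is then exactly one solution, and steepest descent on $\sum f_j^2$ reaches it from any bounded set if the steps are short enough. The composite method differs from steepest descent in that the $j$th correction is weighted and divided by $\|\operatorname{grad} f_j\|^2$. The division makes the method independent of the scaling of the equations. As the first footnote of [8] shows, it may also deprive the total correction of the direction of a gradient.

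We show that the division can destroy convergence, and for large $n$ we find the value of $K$ at which this begins. It is

$$
(1.1)\qquad (1+\sqrt2)\left(1+\frac{3\sqrt2}{n}+o\Big(\frac1n\Big)\right).
$$

Below this value, and for every $n$ if $K\le 1+\sqrt2$, the method converges from any bounded set, with any weights, if the steps are short enough. Above it there is a system $x+\Psi(x)=0$, with $\Psi$ a trigonometric polynomial, which has the following property. For *every* choice of weights there is a solid torus, not containing the solution, from which sufficiently short steps never escape. Such systems exist for every $n\ge3$ once $K>\sqrt{29/2}$.

After fixing the notation in § 2, we prove in § 3 the matrix inequalities which produce (1.1). Section 4 derives the convergence theorem. Section 5 contains the main construction, which converts a single unfavorable matrix into a system with invariant solid tori and almost the same condition number. In § 6 a smooth variant of the example is shown to defeat long constant steps also, and (1.1) is stated precisely.

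For linear systems the method is closely related to that of Cimmino [2]. For nonlinear systems, later work on gradient corrections generally uses hypotheses which compare the behavior of $f$ at two different points. These include the tangential cone condition [7], [5], star-convexity [15], and the relative gradient discrepancy condition [3]. A bound on the condition number involves no such comparison, and it lets the Jacobian rotate freely. Under uniform nonsingularity of a Lipschitz Jacobian, global convergence is known for regularized Gauss-Newton methods [11], and there are matching lower bounds on the number of steps [16]. Cycles of an undamped Newton-Raphson step for one equation appear in [1] and in [16, Example 1]. Those cycles come from overshooting, whereas the tori of § 5 persist however short the steps are made. We know of no earlier threshold of the kind (1.1) for the composite method.

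The closest algebraic antecedent is a theorem of Strang [13]; see also Nicholson [12]. It states that $AB+BA$ is positive definite if $A$ and $B$ are positive definite with condition numbers $a,b$ such that $(\sqrt a-1)(\sqrt b-1)<2$. This implies our Lemma 3.2 when $K<1+\sqrt2$. It does not show that the constant is sharp for the iteration. Our two matrices are not independent, and the failure of one Lyapunov function does not imply divergence. In § 5 we borrow two devices: loops with a prescribed average, from convex integration [6], and deformation on a slow logarithmic scale, as in John's spiral maps [10].

Throughout, the weights are constant and are chosen before the bounded set of starting points. We do not determine the exact threshold for any fixed $n\ge2$, and the construction does not apply when $n=2$.

**2. The method and the class of systems.** Vectors are columns, norms are Euclidean, and $e=(1,\dots,1)^T$. We write $\operatorname{cond}A=\|A\|\,\|A^{-1}\|$, and "smooth" means $C^\infty$. For a symmetric positive definite matrix $G$, let

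$$D(G)=\operatorname{diag}(1/G_{11},\dots,1/G_{nn}).$$

The product $GD(G)$ does not change when $G$ is multiplied by a positive number. For a nonsingular matrix $J$ with rows $g_1^T,\dots,g_n^T$, and a vector $u$, put

$$
(2.1)\qquad X(J,u)=-\sum_{j=1}^n \frac{u_j\,g_j}{\|g_j\|^2}=-J^TD(JJ^T)u .
$$

Then

$$
(2.2)\qquad JX(J,u)=-GD(G)u,\qquad\text{where } G=JJ^T.
$$

Let $J(x)$ be the Jacobian of $f=(f_1,\dots,f_n)^T$. Let $\eta=(\eta_1,\dots,\eta_n)$ be positive weights, and let $H=\operatorname{diag}(\eta_j)$. The method of [8, § 3], with the gradients evaluated at the current point, is

$$
(2.3)\qquad x^{(m+1)}=x^{(m)}+\rho^{(m)}\Delta x^{(m)},\qquad \Delta x=X\big(J(x),Hf(x)\big).
$$

Let $\mathcal S_n(K)$ be the class of continuously differentiable maps $f:\mathbb R^n\to\mathbb R^n$ such that $\|f(x)\|\to\infty$ as $\|x\|\to\infty$, and such that $J(x)$ is nonsingular with $\operatorname{cond}J(x)\le K$ for all $x$. By Hadamard's theorem [4], a proper $C^1$ map of $\mathbb R^n$ into itself with everywhere nonsingular Jacobian is a diffeomorphism. Thus $f(x)=0$ has a unique solution $\hat x$.

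We say that $(\eta,\rho)$ *solves $f$ on $\Omega$* if (2.3), with all $\rho^{(m)}=\rho$, gives $x^{(m)}\to\hat x$ for every $x^{(0)}$ in $\Omega$. Consider two assertions about $K$, of which the first implies the second.

(A) For every $f$ in $\mathcal S_n(K)$, every $\eta$, and every bounded $\Omega$, the pair $(\eta,\rho)$ solves $f$ on $\Omega$ for all sufficiently small $\rho>0$.

(B) For every $f$ in $\mathcal S_n(K)$ there is an $\eta$ such that, for every bounded $\Omega$, the pair $(\eta,\rho)$ solves $f$ on $\Omega$ for at least one $\rho>0$.

Let $K_n$ and $K_n^*$ be the suprema of the $K$ for which (A) and (B), respectively, hold. Then $K_n\le K_n^*$. We shall prove that both have the form (1.1).

**3. Matrix inequalities.** Given $K>1$, let $q=(K^2-1)/(K^2+1)$. The value $K=1+\sqrt2$ corresponds to $q_0=1/\sqrt2$. For fixed $c>0$ and large $n$, let $K(c,n)$ correspond to $q^2=\frac12+\frac cn$. Since $\log K=\operatorname{artanh}q$,

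$$
(3.1)\qquad K(c,n)=(1+\sqrt2)\big(1+\sqrt2\,c/n+O(n^{-2})\big).
$$

A positive definite $G$ satisfies $\operatorname{cond}G\le K^2$ if and only if it is a positive multiple of $I+qS$, with $S$ symmetric and $\|S\|\le1$. We may therefore take $G=I+qS$. Put

$$s_j=S_{jj},\qquad S_0=\operatorname{diag}(s_j),\qquad k_j=1+qs_j.$$

For a vector $u$, let

$$v=D(G)u,\qquad w=Gv=GD(G)u,\qquad E=v+qS_0v+qSv .$$

Thus $u_j=k_jv_j$ and $w_j=E_j-qs_jv_j$.

LEMMA 3.1. *With this notation,*

$$
(3.2)\qquad \langle u,w\rangle=\Big(\frac12-q^2\Big)\|v\|^2+\frac12\|E\|^2+\frac{q^2}2\sum_j(1-s_j^2)v_j^2+\frac{q^2}2\big(\|v\|^2-\|Sv\|^2\big),
$$

*and the last three terms are nonnegative.*

*Proof.* We have $u=v+qS_0v$ and $w=v+qSv$. Expanding $\|E\|^2$ gives

$$2\langle u,w\rangle=\|E\|^2+\|v\|^2-q^2\|S_0v\|^2-q^2\|Sv\|^2,$$

which is (3.2). The signs follow from $\|S\|\le1$.

LEMMA 3.2. *If $G$ is positive definite, $\operatorname{cond}G\le(1+\sqrt2)^2$, and $u\ne0$, then $\langle u,GD(G)u\rangle>0$.*

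*Proof.* Take $q=q_0$, so that (3.2) is nonnegative. Suppose that it vanishes, and choose $j$ with $v_j\neq0$. Then $E=0$ and $s_j=\pm1$. The $j$th row of $S$ has length at most 1, so its other entries vanish. Hence $E_j=(1\pm\sqrt2)v_j\ne0$, a contradiction.

To reach the term $3\sqrt2/n$ in (1.1), we replace $u$ in this inner product by a power of $u$ slightly less than the first.

LEMMA 3.3. *Let $0<c<3$. There is an $n_0(c)$ such that, if $n\ge n_0(c)$, $G$ is positive definite with $\operatorname{cond}G\le K(c,n)^2$, and $u\ne0$, then*

$$
(3.3)\qquad \sum_{j=1}^n \operatorname{sgn}(u_j)\,|u_j|^{1-28/n}\,\big(GD(G)u\big)_j>0 .
$$

*Proof.* 1. Suppose that (3.3) fails for infinitely many $n$. All limits below are taken along these $n$, and $C$ denotes constants independent of $n$ and $j$. Take $q^2=\frac12+\frac cn$ and normalize $\|v\|=1$. For large $n$ we have $\frac14\le k_j\le2$ and $\|u\|,\|w\|\le2$. Put

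$$z_j=2nu_j^2\le 8n,\qquad \ell_j=u_j\log z_j .$$

Products containing the factor $u_j$ are read as zero when $u_j=0$. Our supposition is that $\sum u_jz_j^{-14/n}w_j\le0$.

For $n\ge56$ we have

$$
(3.4)\qquad
\begin{aligned}
|\ell_j|&\le C\big(|u_j|+n^{-1/2}\big)\log n,\\
\Big|u_jz_j^{-14/n}-u_j+\frac{14}n\ell_j\Big|&\le C\big(|u_j|+n^{-1/2}\big)\frac{\log^2n}{n^2}.
\end{aligned}
$$

When $z_j\ge1$, these follow from $\log z_j\le\log 8n$ and Taylor's formula. When $z_j<1$, use also $|u_j|=(z_j/2n)^{1/2}$ and the boundedness of $z^{1/4}(1+\log^2z)$ on $(0,1)$.

Hence $\|\ell\|=O(\log n)$ and $\langle u,w\rangle-\frac{14}n\langle\ell,w\rangle\le o(1/n)$. By (3.2),

$$
(3.5)\qquad \frac12\|E\|^2+\frac{q^2}2\sum_j(1-s_j^2)v_j^2+\frac{q^2}2\big(1-\|Sv\|^2\big)-\frac{14}n\langle \ell,w\rangle\le\frac{c+o(1)}n .
$$

In particular $\|E\|\to0$, $\|S_0v\|\to1$ and $\|Sv\|\to1$. Take squared lengths in the identities $v+qS_0v=E-qSv$ and $v+qSv=E-qS_0v$. Since $1/(2q_0)=q_0$, we obtain

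$$
(3.6)\qquad \langle S_0v,v\rangle\to-q_0,\qquad \sigma:=\langle Sv,v\rangle\to-q_0 .
$$

2. Let $a_j=\sqrt n\,v_j$ and $b_j=\sqrt n\,E_j$, so that $z_j=2k_j^2a_j^2$. Define

$$Y_j=\frac n2b_j^2+\frac{nq^2}2(1-s_j^2)a_j^2-14k_ja_j(b_j-qs_ja_j)\log z_j+3 .$$

By (3.5), $\frac1n\sum Y_j\le c+3+o(1)$. We shall show that, for each $\delta>0$, all large $n$, and all $j$,

$$
(3.7)\qquad Y_j\ge(11+10q_0s_j)a_j^2-\delta(1+a_j^2).
$$

Averaging (3.7) over $j$ and using (3.6) gives $\frac1n\sum Y_j\ge 6-2\delta-o(1)$. For small $\delta$ this contradicts $c<3$. It therefore remains only to prove (3.7).

3. Suppose that (3.7) fails along a sequence of pairs $(n,j)$ with $n\to\infty$, and drop the subscript $j$. Then $Y\le19a^2$. By (3.4), $|ka\log z|\le C(1+|a|)\log n$. Hence

$$\frac n2b^2+\frac{nq^2}2(1-s^2)a^2\le 19a^2+C(1+|a|)(|a|+|b|)\log n .$$

Absorbing the term in $|b|$ into the left side, we get

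$$
(3.8)\qquad nb^2+n(1-s^2)a^2\le C(1+a^2)\log n .
$$

Thus $kab\log z=o(1+a^2)$. Since $qs=k-1$,

$$
(3.9)\qquad Y\ge\frac{nq^2}2(1-s^2)a^2+14k(k-1)a^2\log z+3-o(1+a^2).
$$

Pass to a subsequence on which $a^2\to\alpha$, where $0\le\alpha\le\infty$. If $\alpha=0$, then (3.9) gives $\liminf Y\ge3$, contrary to $Y\le19a^2$. So $\alpha>0$, and (3.8) gives $b/a\to0$ and $s^2\to1$. We may assume that $s\to\epsilon=\pm1$. Then $k\to k_0=1+\epsilon q_0$.

4. The matrix $I-\epsilon S$ is positive semidefinite. The Cauchy inequality for this matrix, applied to $v$ and the $j$th coordinate vector, gives

$$n(1-\epsilon s)(1-\epsilon\sigma)\ge n\big((I-\epsilon S)v\big)_j^2=\Big(a\Big(1+\frac\epsilon q+\epsilon s\Big)-\frac{\epsilon b}q\Big)^2=(4k_0^2+o(1))a^2 .$$

By (3.6), $1-\epsilon\sigma\to k_0$. Also $1+\epsilon s\to2$. Therefore $n(1-s^2)\ge(8k_0+o(1))a^2$, and (3.9) yields

$$\frac Y{a^2}\ge\Big(\frac1{k_0}+o(1)\Big)z+14k(k-1)\log z+\frac{6k^2}z-o(1).$$

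If $\alpha=\infty$, the right side tends to infinity, which is impossible. Otherwise it tends to $h(2k_0^2\alpha)$, where

$$h(z)=\frac z{k_0}+14k_0(k_0-1)\log z+\frac{6k_0^2}{z}.$$

This is a convex function of $\log z$. From

$$1/k_0=2-2\epsilon q_0,\qquad k_0(k_0-1)=\tfrac12+\epsilon q_0,\qquad k_0^2=\tfrac32+2\epsilon q_0,$$

we find $h'(1)=0$ and $h(1)=11+10\epsilon q_0$. Hence $\liminf Y/a^2\ge11+10\epsilon q_0$. But the failure of (3.7) gives $\limsup Y/a^2\le11+10\epsilon q_0-\delta$. This contradiction proves (3.7) and the lemma.

The constant 3 cannot be increased, even for the single vector $u=e$.

LEMMA 3.4. *Let $c>3$. For all sufficiently large $n$ there is a positive definite $G$ with $\operatorname{cond}G\le K(c,n)^2$ and $\langle e,GD(G)e\rangle<0$.*

*Proof.* Let $n_1$ be an integer nearest to $(1-q_0)n/2$, and let $n_2=n-n_1$. Divide the coordinates into two groups of sizes $n_1$ and $n_2$. Let $e'$ and $e''$ be the indicator vectors of the groups, normalized to length 1.

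Define $S$ by $Se'=-e''$ and $Se''=-e'$, together with the following rule. On vectors with sum zero, $S=-I$ if they are supported in the first group, and $S=I$ if they are supported in the second. Then $S$ is symmetric and orthogonal. Its diagonal entries are $-1+1/n_1$ in the first group and $1-1/n_2$ in the second.

Take $q^2=\frac12+\frac cn$, $G=I+qS$, and $u=e$. Then $v=v'e'+v''e''$, where

$$v'=\frac{\sqrt{n_1}}{1-q+q/n_1},\qquad v''=\frac{\sqrt{n_2}}{1+q-q/n_2}.$$

Thus $v'^2=(1+q_0)n+O(1)$ and $v''^2=(1-q_0)n+O(1)$. It follows that

$$\|v\|^2=2n+O(1),\qquad \|E\|^2=(\sqrt{n_1}-qv'')^2+(\sqrt{n_2}-qv')^2=O(1/n),$$

$$\sum_j(1-s_j^2)v_j^2=4\Big(\frac{1+q_0}{1-q_0}+\frac{1-q_0}{1+q_0}\Big)+O(1/n)=24+O(1/n).$$

The last term of (3.2) vanishes. Hence $\langle e,w\rangle=6-2c+O(1/n)$, which is negative for large $n$.

NOTE 3.1. For $n=3$, the matrix

$$G=\begin{pmatrix}3&1&-5\\1&3&-5\\-5&-5&27\end{pmatrix}$$

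has eigenvalues $2,2,29$, and $\langle e,GD(G)e\rangle=-\frac13-\frac13+\frac{17}{27}=-\frac1{27}$.

**4. Convergence below the threshold.** The inequalities of § 3 say that a suitable norm of the residual decreases in the direction of the correction.

THEOREM 4.1. *Let $f$ belong to $\mathcal S_n(K)$. Assume that either*

(i) *$K\le1+\sqrt2$; or*

(ii) *$K\le K(c,n)$, where $0<c<3$ and $n\ge\max(56,n_0(c))$.*

*Then, for every set of weights and every bounded set $\Omega$, there is a $\rho_0>0$ with the following property. If $x^{(0)}$ is in $\Omega$, $0<\rho^{(m)}\le\rho_0$, and $\sum\rho^{(m)}=\infty$, then $x^{(m)}\to\hat x$. For constant $\rho^{(m)}$ the convergence is geometric.*

*Proof.* 1. Let $p=2$ in case (i), and $p=2-28/n$ in case (ii). The norm

$$N(y)=\Big(\sum_j\eta_j^{\,p-1}|y_j|^p\Big)^{1/p}$$

is continuously differentiable for $y\neq0$. Its gradient is a positive multiple of the vector with entries $\operatorname{sgn}(u_j)|u_j|^{p-1}$, where $u=Hy$. Enlarge $\Omega$ to a compact set of the form $\{x: N(f(x))\le R\}$.

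Put $M(x)=GD(G)H$, with $G=J(x)J(x)^T$. By Lemma 3.2 or Lemma 3.3, and compactness, there is a $\theta>0$ such that $\langle\operatorname{grad}N(y),M(x)y\rangle\ge3\theta$ when $x$ is in $\Omega$ and $N(y)=1$. By uniform continuity and homogeneity, for all small $\rho>0$,

$$N(y-\rho M(x)y)\le(1-2\theta\rho)N(y)\qquad(x\in\Omega,\ y\in\mathbb R^n).$$

2. On $\Omega$ we have $\|\Delta x\|\le CN(f(x))$, and $J$ is uniformly continuous on a neighborhood of $\Omega$. Hence (2.2) gives

$$f(x+\rho\Delta x)=f(x)-\rho M(x)f(x)+o(\rho)N(f(x)),$$

uniformly on $\Omega$. So there is a positive $\rho_0<1/\theta$ such that

$$
(4.1)\qquad N(f(x+\rho\Delta x))\le(1-\theta\rho)N(f(x))\qquad(x\in\Omega,\ 0<\rho\le\rho_0).
$$

The iterates therefore remain in $\Omega$, and $N(f(x^{(m)}))\le R\prod_{i<m}(1-\theta\rho^{(i)})$. Since $f^{-1}$ is Lipschitz on the ball $N(y)\le R$, the theorem follows.

NOTE 4.1. If the denominators $\|g_j\|^2$ are omitted from (2.1), then $D(G)$ is replaced by $I$. The same proof, with $p=2$, then works for every $K$. The failure exhibited next is thus due to the Newton-Raphson normalization.

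**5. Systems with invariant solid tori.** In this section we make the following hypothesis.

$$
(5.1)\qquad n\ge3,\ \text{ and some positive definite } G_* \text{ has }\operatorname{cond}G_*<K^2\text{ and }\langle e,G_*D(G_*)e\rangle<0 .
$$

The construction takes place far from the solution, in a region where $Hf(x)$ is nearly a constant multiple of $e$. We first find a closed curve which the correction can follow. We then build a map having the required Jacobian along the curve, and finally make the curve attract.

Let $\mathcal G$ be the set of positive definite matrices with condition number less than $K^2$. It is an open convex cone in the space of symmetric matrices, and it contains $I$. Put $W(G)=GD(G)e$, which is never zero. A dot denotes differentiation with respect to $\tau\in\mathbb R/\mathbb Z$.

LEMMA 5.1. *There are a smooth embedded closed curve $\gamma(\tau)$ in $\mathbb R^n$ and a smooth loop $G(\tau)$ in $\mathcal G$ such that $\dot\gamma=-W(G)$.*

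*Proof.* 1. Let $\beta:[0,1]\to[0,1]$ be smooth and zero near both endpoints. Put $G_\beta(\tau)=I+\beta(\tau)(G_*-I)$. The integral $\int_0^1\langle e,W(G_\beta)\rangle\,d\tau$ equals $n$ for $\beta=0$. By (5.1) it is negative if $\beta=1$ outside sufficiently short end intervals. Multiplying such a $\beta$ by a suitable constant in $(0,1)$, we make the integral zero.

Let $\Pi$ be the matrix of the cyclic shift of the coordinates. Then $W(\Pi G\Pi^{-1})=\Pi W(G)$, and $\sum_{i=0}^{n-1}\Pi^iy=\langle e,y\rangle e$ for every $y$. Define

$$G_0(\tau)=\Pi^iG_\beta(n\tau-i)\Pi^{-i}\qquad\big(i/n\le\tau\le(i+1)/n,\ \ i=0,\dots,n-1\big).$$

This is a smooth loop in $\mathcal G$, and $\int_0^1W(G_0)\,d\tau=0$. Hence $\gamma_0(\tau)=-\int_0^\tau W(G_0)$ is a smooth closed curve.

2. For $n\ge3$, smooth embeddings of a circle are dense, in the $C^1$ topology, among its smooth maps into $\mathbb R^n$ (Whitney's theorem; see [9, Chapter 2]). Choose an embedding $\gamma$ for which $d=\dot\gamma_0-\dot\gamma$ is uniformly small.

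Let $v=D(G_0)e$, whose entries are positive. The matrix $(n-2)I+ee^T$ is invertible, so we can solve

$$(n-2)\xi_i+\sum_j\xi_j=v_id_i\qquad(i=1,\dots,n).$$

Put $Z_{ii}=0$, and $Z_{ij}=(\xi_i+\xi_j)/(v_iv_j)$ for $i\ne j$. Then $Z(\tau)$ is symmetric, smooth and uniformly small, and $Zv=d$. The matrix $G=G_0+Z$ lies in $\mathcal G$ and has the same diagonal as $G_0$. Therefore $W(G)=W(G_0)+d=-\dot\gamma$.

LEMMA 5.2. *There is a smooth family of nonsingular matrices $J_t(\tau)$, $0\le t\le1$, such that*

$$
(5.2)\qquad \operatorname{cond}J_t<K,\qquad J_0=I,\qquad J_t\dot\gamma=\dot\gamma,\qquad X(J_1,e)=\dot\gamma .
$$

*Proof.* Multiply $G(\tau)$ by a smooth positive function, which does not change $W(G)$, so that $\langle\dot\gamma,G^{-1}\dot\gamma\rangle=\|\dot\gamma\|^2$. Let

$$A_t=\big((1-t)I+tG^{-1}\big)^{1/2}.$$

Since $G^{-1}$ is in $\mathcal G$, we have $\operatorname{cond}A_t<K$. The vectors $a=\dot\gamma/\|\dot\gamma\|$ and $b=A_ta$ both have length 1, and $\langle a,b\rangle>0$. The product of two reflections

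$$R_t=(I-2bb^T)\Big(I-\frac{(a+b)(a+b)^T}{1+\langle a,b\rangle}\Big)$$

is smooth in $(t,\tau)$, takes $a$ to $b$, and equals $I$ when $t=0$. Thus $J_t=A_t^{-1}R_t$ has the first three properties in (5.2). Finally $J_1J_1^T=G$, so (2.2) gives

$$X(J_1,e)=-J_1^{-1}W(G)=J_1^{-1}\dot\gamma=\dot\gamma .$$

This proves the lemma.

For $x$ in a tubular neighborhood of the curve, let $\gamma(\tau(x))$ be the nearest point of the curve. Put $\nu(x)=x-\gamma(\tau(x))$ and $r=\|\nu\|$. The maps $\tau$ and $\nu$ are smooth, and $\nu$ is perpendicular to $\dot\gamma$. The Jacobian of $\nu$ is $I-\dot\gamma(\operatorname{grad}\tau)^T$. On the curve it equals the orthogonal projection $P(\tau)$ onto the hyperplane perpendicular to $\dot\gamma$.

LEMMA 5.3. *There is a smooth map $\varphi:\mathbb R^n\to\mathbb R^n$, equal to the identity outside a compact set, whose Jacobian $\varphi'$ is everywhere nonsingular with $\operatorname{cond}\varphi'<K$. Moreover, there is a solid torus $T_0=\{r\le r_0\}$ such that*

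$$
(5.3)\qquad \langle X(\varphi'(x),e),\nu(x)\rangle<0\quad\text{when } r=r_0 .
$$

*Proof.* 1. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,\frac12]$ and to 0 on $[1,\infty)$. For small $\varepsilon>0$, let

$$
(5.4)\qquad \chi(r)=\zeta\big(1+\varepsilon\log(r/\varepsilon)\big),\qquad\chi(0)=1 .
$$

Then $\chi=1$ near 0, $\chi=0$ for $r\ge\varepsilon$, and $r\chi'(r)=O(\varepsilon)$. Define

$$\varphi_0(x)=x+\big(J_{\chi(r)}(\tau)-I\big)\nu$$

for $r\le\varepsilon$, and $\varphi_0(x)=x$ elsewhere. Because $(J_t-I)\dot\gamma=0$, differentiation gives

$$\varphi_0'(x)=J_{\chi(r)}(\tau)+O(r)+O(r|\chi'(r)|)\qquad(r\le\varepsilon),$$

with constants independent of $\varepsilon$. The matrices $J_t(\tau)$ form a compact set. So we can fix $\varepsilon$ such that $\varphi_0'$ is everywhere nonsingular with condition number less than $K$. Near the curve, $\varphi_0'=J_1(\tau)+O(r)$.

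2. Let $g_j(\tau)^T$ be the rows of $J_1(\tau)$, and let $B_j=I-2g_jg_j^T/\|g_j\|^2$. The derivative of $g\mapsto g/\|g\|^2$ at $g_j$ is $B_j/\|g_j\|^2$. We claim that there is a $\mu>0$ such that

$$
(5.5)\qquad \sum_j\frac{\|PB_j\nu\|^2}{\|g_j\|^2}\ge\mu\|\nu\|^2\qquad\text{for all }\tau\text{ and all }\nu\perp\dot\gamma(\tau).
$$

Indeed, suppose that $\nu\ne0$ and $PB_j\nu=0$. Then $B_j\nu$ is parallel to $\dot\gamma$, so $\nu-B_j\nu$ is nonzero. This vector is a multiple of $g_j$. Hence $g_j$ lies in the plane spanned by $\nu$ and $\dot\gamma$. That cannot hold for all $j$, since there are $n\ge3$ independent vectors $g_j$. Compactness now gives (5.5).

3. Let $Q$ have the components $Q_j(x)=\frac12\langle\nu,B_j(\tau)\nu\rangle$, so that $\operatorname{grad}Q_j=PB_j\nu+O(r^2)$. Put

$$\varphi=\varphi_0+\Lambda\,\zeta(r/\delta)\,Q,$$

where the added term is zero for $r\ge\delta$. By (2.1) and (5.2), near the curve,

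$$X(\varphi',e)=\dot\gamma+O(r)-\Lambda\sum_j\frac{B_jPB_j\nu}{\|g_j\|^2}+O_\Lambda(r^2).$$

Only the last remainder has a constant depending on $\Lambda$. Taking the inner product with $\nu$ and using (5.5), we obtain

$$\langle X(\varphi',e),\nu\rangle\le(C-\Lambda\mu)r^2+O_\Lambda(r^3).$$

First fix $\Lambda>C/\mu$. Next, since $\varphi'-\varphi_0'=O(\Lambda\delta)$, fix $\delta$ so small that $\varphi'$ is everywhere nonsingular with condition number less than $K$. Then (5.3) holds for all sufficiently small $r_0>0$.

LEMMA 5.4. *Let $J(x)$ be continuous and nonsingular on $T_0$, and suppose that $\langle X(J(x),e),\nu(x)\rangle<0$ when $r=r_0$. Then there are an $h_0>0$ and a ball $U$ about $e$, not containing 0, such that*

$$x+hX(J(x),u)\in T_0\qquad(x\in T_0,\ u\in U,\ 0\le h\le h_0).$$

*Proof.* Write $X=X(J(x),u)$. By continuity we can choose $U$, $r_1<r_0$, and $\kappa>0$ such that $\langle X,\nu\rangle\le-\kappa$ when $r_1\le r\le r_0$ and $u\in U$. Let $\|X\|\le C$ on $T_0\times U$.

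The distance from $x+hX$ to the curve is at most $\|\nu+hX\|$. If $r\le r_1$, this is at most $r_1+hC$. If $r\ge r_1$, its square is at most $r_0^2-2h\kappa+h^2C^2$. So we may take $h_0=\min\{(r_0-r_1)/C,\ \kappa/C^2\}$.

THEOREM 5.1. *Assume (5.1). Then there is a trigonometric polynomial $\Psi:\mathbb R^n\to\mathbb R^n$ such that $f(x)=x+\Psi(x)$ belongs to $\mathcal S_n(K)$ and has the following property. For every set of positive weights there are a compact solid torus $T$, with nonempty interior and not containing $\hat x$, and a number $\rho_0>0$, such that every sequence (2.3) with $x^{(0)}$ in $T$ and $0<\rho^{(m)}\le\rho_0$ remains in $T$.*

*Proof.* 1. Enclose $T_0$ and the support of $\varphi(x)-x$ in the interior of a cube of side $L$. Extend $\varphi(x)-x$ from this cube with period $L$ in each variable. Approximate the extension in the $C^1$ norm by a trigonometric polynomial $\Psi$ of the same period. If the approximation is close enough, then $f=x+\Psi$ belongs to $\mathcal S_n(K)$, and by (5.3) its Jacobian satisfies the hypothesis of Lemma 5.4. Nothing so far depends on the weights.

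2. Given $H$, take $\lambda$ large, and let $y$ be a point of the lattice $L\mathbb Z^n$ nearest to $\lambda H^{-1}e$. For $x$ in $T_0$,

$$J(x+y)=J(x),\qquad Hf(x+y)=\lambda e+O(1),$$

uniformly as $\lambda\to\infty$. Fix $\lambda$ so large that $u=\lambda^{-1}Hf(x+y)$ is in $U$ for all $x$ in $T_0$. The correction at $x+y$ is then $\lambda X(J(x),u)$. By Lemma 5.4, the set $T=y+T_0$ is invariant under every step with $\rho\le\rho_0=h_0/\lambda$. Since $0\notin U$, the map $f$ does not vanish on $T$. This completes the proof.

In this example $J(x)$ is periodic. Hence $J$, its inverse, and each of its derivatives are bounded on the whole space.

COROLLARY 5.1. *For every $n\ge3$ and every $K>\sqrt{29/2}$, the conclusion of Theorem 5.1 holds, with $T$ the product of a three-dimensional solid torus and a cube.*

*Proof.* For $n=3$, use Note 3.1. In that construction, every $J(x)$ can be made as near as we please to the compact set of matrices $J_t(\tau)$. Each of these fixes a nonzero vector, so 1 lies between its extreme singular values. Hence we can arrange that the block matrix $\operatorname{diag}(J(x),I)$ also has condition number less than $K$.

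Now append the equations $x_j=0$ for $3<j\le n$. The first three coordinates evolve as before. Each new coordinate is multiplied by $1-\rho^{(m)}\eta_j$ at each step, and so stays in $[-1,1]$ if the steps are short enough.

**6. Long steps and the critical condition number.** Theorem 5.1 leaves open the possibility that a well chosen long step might jump over the tori. For constant steps this can be prevented with no increase of $K$.

LEMMA 6.1. *Let $n\ge3$, $K>1$, $\rho>0$, and $\eta$ be given. There are two disjoint closed balls in the open positive orthant, and a smooth $f$ in $\mathcal S_n(K)$, with $f(x)=x$ outside the balls and $\|f(x)-x\|\le\frac12\|x\|$ everywhere, having the following property. For all constant parameters sufficiently near $(\rho,\eta)$, the sequences (2.3) starting in a certain nonempty open set remain in the two balls.*

*Proof.* 1. Take distinct points $y_1,y_2$ in the open positive orthant. Choose $A_i=\lambda_iR_i$, with $\lambda_i>0$ and $R_i$ a rotation, so that

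$$\rho X(A_i,Hy_i)=-\rho\lambda_i^{-1}R_i^THy_i=y_{3-i}-y_i\qquad(i=1,2).$$

Join $I$ to $A_i$ by a smooth path $A_{i,t}$ of positive multiples of rotations. With $r=\|x-y_i\|$ and $\chi$ as in (5.4), put

$$f(x)=y_i+A_{i,\chi(r)}(x-y_i)\qquad(r\le\varepsilon),$$

and let $f(x)=x$ elsewhere. In the balls the Jacobian is $A_{i,\chi(r)}+O(\varepsilon)$. For small $\varepsilon$ its condition number is less than $K$, and $\|f(x)-x\|<\frac12\|x\|$ in the balls. The step map $\Phi(x)=x+\rho\Delta x$ interchanges $y_1$ and $y_2$.

2. Near $y_1$, add to $f_j$ the term $\frac12\zeta(r/\delta)\langle x-y_1,C_j(x-y_1)\rangle$, where $C_j$ is symmetric. For fixed $C_j$ and small $\delta$, all the preceding properties persist. The derivative $\Phi'(y_1)$ changes by

$$-\rho\lambda_1^{-2}\sum_j(Hy_1)_jB_jC_j,$$

where $B_j$ is the reflection along the $j$th row of $A_1$. The coefficients $(Hy_1)_j$ are nonzero.

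Every matrix can be obtained in this way. To see this, use the orthonormal basis formed from the rows of $A_1$, and let $E_{ab}$ denote the matrix units. For distinct indices $a,b,c$,

$$B_cE_{aa}=E_{aa},\qquad B_c(E_{ab}+E_{ba})=E_{ab}+E_{ba},\qquad B_b(E_{ab}+E_{ba})=E_{ab}-E_{ba},$$

and these matrices span the whole space.

Choose the $C_j$ so that $\Phi'(y_1)=0$. A small closed ball about $y_1$ is then mapped by $\Phi$ into the interior of the second ball, and by $\Phi^2$ into its own interior. Both inclusions persist for nearby parameters.

THEOREM 6.1. *Assume (5.1). Then there is a smooth $f$ in $\mathcal S_n(K)$ with the following property. For every $\eta$ there is a bounded set $\Omega$ such that $(\eta,\rho)$ does not solve $f$ on $\Omega$ for any $\rho>0$.*

*Proof.* 1. We combine countably many compactly supported modifications of the identity, of two kinds.

The first kind comes from Lemma 6.1. Countably many of its parameter neighborhoods cover the set of all positive $(\rho,\eta)$, and we take the corresponding maps. Each may be replaced by a dilate $Rf(x/R)$, which has the same condition numbers and whose sequences (2.3) are the dilated sequences.

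The second kind consists of the maps $y+\varphi(x-y)$, with $\varphi$ from Lemma 5.3. The directions $y/\|y\|$ run through a sequence dense in the positive part of the unit sphere.

Arrange all the modifications in one sequence. Choose the dilations and the lengths $\|y\|$ successively, so that the $i$th modification, together with its balls or torus, lies in the open positive orthant and outside a ball about 0 of radius at least $i$ containing its predecessors. We can also keep $\|f(x)-x\|\le\frac12\|x\|$. The resulting map $f$ is smooth and belongs to $\mathcal S_n(K)$, and $\hat x=0$.

2. Fix $\eta$. Along a subsequence, the directions of the points $y$ tend to that of $H^{-1}e$, while $\|y\|\to\infty$. With $\lambda=\|y\|/\|H^{-1}e\|$, we then have $\lambda^{-1}Hf(x+y)\to e$ uniformly for $x$ in $T_0$. By Lemma 5.4, one of the tori $y+T_0$ is invariant for all $\rho$ up to some $\rho_0>0$.

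The pairs $(\rho,\eta)$ with $\rho_0\le\rho\le2/\eta_1$ form a compact set, so finitely many modifications of the first kind deal with all of them.

Finally, $f$ is the identity near the first coordinate axis. On that axis a step is multiplication by $1-\rho\eta_1$. Thus, if $\rho\ge2/\eta_1$, the sequence starting at $(1,0,\dots,0)^T$ does not tend to 0.

Any bounded set containing this point, the torus, and the finitely many pairs of balls serves as $\Omega$.

COROLLARY 6.1. *We have $K_n\ge1+\sqrt2$ for every $n$, and $K_n\le\sqrt{29/2}$ for every $n\ge3$. As $n\to\infty$, both $K_n$ and $K_n^*$ are equal to*

$$(1+\sqrt2)\left(1+\frac{3\sqrt2}{n}+o\Big(\frac1n\Big)\right).$$

*In particular, $1+\sqrt2$ is the largest $K$ for which (A) holds in all dimensions, and the same is true of (B).*

*Proof.* The first sentence follows from Theorem 4.1 and Corollary 5.1. If $0<c<3$, Theorem 4.1 gives $K_n\ge K(c,n)$ for large $n$. If $c>3$, apply Lemma 3.4 with a constant strictly between 3 and $c$. This shows that (5.1) holds with $K=K(c,n)$ for large $n$, and then $K_n^*\le K(c,n)$ by Theorem 6.1. Since $K_n\le K_n^*$, the asymptotic formula follows from (3.1). The last sentence follows from that formula and case (i) of Theorem 4.1.

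NOTE 6.1. In the sequential method of Kaczmarz and Tompkins [14], the corrections for the individual equations are applied one after another. Suppose that the $j$th is multiplied by $\rho\eta_j$. On a compact set, the intermediate points of one cycle lie within $O(\rho\|f(x)\|)$ of its starting point $x$. So the cycle takes $x$ to $x+\rho\Delta x+o(\rho)\|f(x)\|$, uniformly. For small $\rho$, the estimates in (4.1) and Lemma 5.4 absorb this remainder. Theorems 4.1 and 5.1 therefore hold also for the points reached at the ends of the cycles of this damped sequential method.
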